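# On the Possible Rates of Convergence of Variable Metric Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the BFGS algorithm with perfect line searches, applied to uniformly convex functions of $n\ge2$ variables whose Hessian is Hölder continuous at the solution with a given exponent. We determine exactly which infinite sequences of step-lengths and scaled gradient norms the algorithm can produce from some iteration onwards. The necessary and sufficient condition is a bound on the $(n-1)$th singular value of the trailing columns of a tridiagonal matrix formed from these numbers. We deduce the complete list of the products of powers of consecutive errors that remain bounded on every such run.

## 1. Introduction

We ask which rates of convergence a variable metric algorithm can actually exhibit. Let $F$ from $\mathbb R^n$ to $\mathbb R$ be twice continuously differentiable and uniformly convex, let $x^*$ be its minimizer, and let $G_*=\nabla^2F(x^*)$. For $\nu>0$, let $\mathcal F_\nu$ be the class of such functions that satisfy

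$$\|\nabla^2F(x)-G_*\|=O(\|x-x^*\|^\nu)\qquad(x\to x^*).\tag{1.1}$$

In particular, $\mathcal F_1$ contains all uniformly convex functions that have a Lipschitz continuous Hessian or three continuous derivatives.

Given a point $x_k$ and a symmetric positive definite matrix $B_k$, the algorithm sets

$$g_k=\nabla F(x_k),\qquad \delta_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+\delta_k.\tag{1.2}$$

All line searches are perfect. That is, $\alpha_k>0$ minimizes $F$ along the search direction, which is equivalent to

$$\delta_k^Tg_{k+1}=0.\tag{1.3}$$

With $y_k=g_{k+1}-g_k$, the BFGS formula is

$$B_{k+1}^{-1}=\Big(I-\frac{\delta_ky_k^T}{\delta_k^Ty_k}\Big)B_k^{-1}\Big(I-\frac{y_k\delta_k^T}{\delta_k^Ty_k}\Big)+\frac{\delta_k\delta_k^T}{\delta_k^Ty_k}.\tag{1.4}$$

A *run* is a non-terminating sequence generated by (1.2)–(1.4), from any initial point and any initial positive definite matrix. Its errors are measured by

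$$e_k=[(x_k-x^*)^TG_*(x_k-x^*)]^{1/2}.$$

The other positive definite formulae of Broyden's family generate the same points (Dixon, 1972), so our statements about errors apply to them too.

For Lipschitz continuous Hessians, Powell (1971) proved that $e_{k+1}/e_k\to0$. Burmeister (1973) obtained

$$e_{k+n}=O(e_k^2),\tag{1.5}$$

Ritter (1980) replaced $O$ by $o$, and Powell (1983) strengthened both results to

$$e_{k+n}=O(e_{k+1}e_k).\tag{1.6}$$

In the other direction, Yuan (1984) constructed twice continuously differentiable examples whose $Q$-order is arbitrarily close to 1, and asked whether the order is related to the continuity properties of the Hessian. Liu, Li & Wen (2026) gave an infinitely differentiable example whose $Q$-order equals 1. Recently, Xu & Hu (2026) showed that the estimate

$$e_{k+3}=O(e_{k+2}e_k),\tag{1.7}$$

of a type discussed by Powell (1983), can fail for an infinitely differentiable function of three variables. There are also explicit bounds on the total progress of $k$ iterations (Jin, Jiang & Mokhtari, 2026), but they do not compare neighbouring errors.

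Each of these results proves or refutes a particular estimate. We establish, for every $n\ge2$ and $\nu>0$, a necessary and sufficient condition for given step-lengths and scaled gradient norms to occur, from some iteration onwards, in a run on a function of $\mathcal F_\nu$. We then find all estimates of the type (1.5)–(1.7) that are valid on $\mathcal F_\nu$.

The proof rests on the fact that such a run has exactly the step-lengths and gradient norms of the linear conjugate gradient method on a quadratic function of infinitely many variables. When $F$ is itself quadratic, the connection between the two methods is classical (see Nazareth, 1979). The closest ideas that we know are from numerical linear algebra. Greenbaum (1989) interpreted perturbed conjugate gradient recurrences as exact ones for a larger matrix. Paige (2010) analysed the Lanczos process by adding one coordinate at each step. Greenbaum, Pták & Strakoš (1996) characterized the convergence curves of GMRES.

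## 2. The Results

We take $n\ge2$, because one iteration finds the solution when $n=1$. The results are stated here with outlines of their proofs, and complete proofs are in the Appendix.

The *history* of a run is the sequence of pairs $(\alpha_k,\rho_k)$, where

$$\rho_k=(g_k^TB_k^{-1}g_k)^{1/2}.\tag{2.1}$$

These numbers are available during the calculation, and they are invariant under linear changes of variables.

Given any positive sequences $\{\alpha_k\}$ and $\{\rho_k\}$, we put $q_k=\rho_{k+1}/\rho_k$. We let $T$ be the infinite symmetric tridiagonal matrix with the elements

$$T_{kk}=\frac1{\alpha_k}+\frac{q_{k-1}^2}{\alpha_{k-1}},\qquad T_{k,k+1}=-\frac{q_k}{\alpha_k},\tag{2.2}$$

where the second term of $T_{11}$ is omitted.

For a bounded operator $X$, the singular value $s_i(X)$ is the infimum of $\|X-R\|$ over bounded operators $R$ of rank less than $i$. We set $s_i(X)=\infty$ if the matrix $X$ is not bounded on $\ell^2$. Finally, we define

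$$\sigma_k=s_{n-1}\big(\text{the matrix of columns }k+2,k+3,\dots\text{ of }T-I\big).\tag{2.3}$$

This number depends only on the pairs $(\alpha_j,\rho_j)$ with $j>k$.

**THEOREM 2.1.** *Let $n\ge2$ and $\nu>0$. For positive sequences $\{\alpha_k\}$ and $\{\rho_k\}$, the following statements are equivalent.*

*(a) After finitely many initial terms are removed, $\{(\alpha_k,\rho_k)\}$ is the history of a run on a function $F\in\mathcal F_\nu$ of $n$ variables.*

*(b) $\rho_k\to0$ and*

$$\sigma_k=O(\rho_k^\nu).\tag{2.4}$$

*Every run as in (a) satisfies $e_k/\rho_k\to1$.*

*If (b) holds, $F$ can be chosen to have $p$ continuous derivatives for every integer $p<2+\nu$ and, when $\nu\le1$, to have a Hessian that is Hölder continuous with exponent $\nu$ on $\mathbb R^n$. If (b) holds for every $\nu$, then $F$ can be chosen infinitely differentiable.*

*Outline of Proof.* We write $B_k^{-1}=Z_kZ_k^*$. Formula (1.4) can be implemented by discarding the column of $Z_k$ that is parallel to $\delta_k$, projecting the other columns, and adding a new one (compare Powell, 1987). We assign the new column to a new coordinate of a Hilbert space, and keep the discarded coordinate. The vectors $Z_k^*g_k$ are then exactly orthogonal, although $F$ is not quadratic.

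Each iteration becomes one step of Cholesky elimination on an operator $A_k$, which changes only because the Hessian changes. These operators converge to an operator $A$, whose matrix with respect to the normalized vectors $Z_k^*g_k$ is $T$. On the relevant trailing subspace $A_k-I$ has rank at most $n-2$, while $\|A-A_k\|=O(\rho_k^\nu)$. This gives (2.4).

Conversely, (2.4) lets us choose the new coordinates, in reverse order, so that $T-I$ is small on each of them. This folds the infinite recurrence back into $\mathbb R^n$, and the resulting points and gradients can be interpolated by a uniformly convex function.

When $n=2$, condition (b) says that $\rho_k\to0$, $\rho_{k+2}=O(\rho_{k+1}\rho_k^\nu)$ and $\alpha_{k+2}=1+O(\rho_k^\nu)$.

We now consider the errors alone. A positive sequence $\{a_k\}$ is *attainable* if, after finitely many initial terms are removed, some run on a function of $\mathcal F_\nu$ has $e_k/a_k\to1$.

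**COROLLARY 2.2.** *Let $\{a_k\}$ be positive and tend to zero. Say that it has at most $N$ exceptions if there is a constant $C$ such that, for each $k$, the inequality*

$$a_{j+1}/a_j\le Ca_k^\nu\tag{2.5}$$

*fails for at most $N$ indices $j>k$.*

*(i) A sequence with at most $n-2$ exceptions is attainable in $n$ variables, by a function with the smoothness stated in Theorem 2.1. If the hypothesis holds for every $\nu$, the function can be chosen infinitely differentiable.*

*(ii) A sequence that is attainable in $n$ variables has at most $3(n-2)$ exceptions.*

*In particular, when $n=2$ the sequence is attainable if and only if $a_{k+2}=O(a_{k+1}a_k^\nu)$.*

Thus, however long a run continues after iteration $k$, at most $3(n-2)$ later iterations fail to reduce the error by a factor $O(e_k^\nu)$. The next theorem has no gap between its necessary and sufficient conditions.

**THEOREM 2.3.** *Let $n\ge2$ and $\nu>0$.*

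*(i) For every run on a function of $\mathcal F_\nu$ there is a constant $C$ such that*

$$\prod_{i=1}^r\frac{e_{j_i+1}}{e_{j_i}}\le C^r\prod_{i=1}^{r-n+2}e_{j_i-1}^{\,\nu}\tag{2.6}$$

*for all $r\ge1$ and all $2\le j_1<\dots<j_r$. An empty product equals 1.*

*(ii) Let $m\ge1$ and let $c_0,\dots,c_m$ be real. The estimate*

$$e_k^{c_0}e_{k+1}^{c_1}\cdots e_{k+m}^{c_m}=O(1)\tag{2.7}$$

*holds for all runs on all functions of $\mathcal F_\nu$ if and only if it is a product of non-negative powers of the estimates $e_k=O(1)$ and $e_{k+1}=O(e_k)$, and of the cases $k<j_1<\dots<j_r<k+m$ of (2.6). When $\nu=1$, every other estimate (2.7) fails for some three times continuously differentiable, uniformly convex function.*

*Outline of Proof.* The rows $j_i$ and the columns $j_i+1$ of $T-I$ form a triangular matrix. Its determinant is comparable to the left-hand side of (2.6), and its singular values are bounded by (2.4). This proves (i).

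After logarithms are taken, the estimates listed in (ii) define a polyhedral cone. We show that each of its extreme rays describes a finite sequence with at most $n-2$ exceptions. If (2.7) is not a consequence of the list, one of these rays violates it, and Corollary 2.2 turns that ray into a counterexample.

## 3. Discussion

For $\nu=1$, the choice $j_i=k+i$ and $r=n-1$ in (2.6) gives Powell's bound (1.6). The next case, $r=n$, is

$$e_{k+n+1}=O(e_{k+1}^2e_k).$$

The indices need not be consecutive. For example, when $n=3$,

$$\frac{e_{k+2}}{e_{k+1}}\cdot\frac{e_{j+1}}{e_j}=O(e_k)\qquad\text{uniformly for }j\ge k+2.$$

By Theorem 2.3, the validity on $\mathcal F_\nu$ of any proposed estimate (2.7) is decided by a finite linear program.

Corollary 2.2 reduces the construction of examples to writing down numbers. Let $a_1=\frac12$ and

$$a_{2i}=a_{2i-1}^{\,i^2+1},\qquad a_{2i+1}=a_{2i}\,a_{2i-1}^{\,i}.$$

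For every $\nu$ this sequence has no exceptions, and $\log a_{2i+1}/\log a_{2i}\to1$. Hence we recover the result of Liu, Li & Wen (2026) that the $Q$-order can equal 1 for an infinitely differentiable function.

Next let $a_1=\frac12$ and $a_{j+1}=a_j^{\,j+1}$, except that

$$a_{4i+1}=a_{4i}\,a_{4i-4}^{\,i}\qquad(i\ge2).$$

For fixed $\nu$ and large $k$, inequality (2.5) with $C=1$ can fail only at the first multiple of 4 that exceeds $k$. Further, $a_{4i+1}/(a_{4i}a_{4i-2})\to\infty$. This recovers the failure of (1.7), found by Xu & Hu (2026), for an infinitely differentiable function of three variables.

Condition (2.4) states exactly how the Hölder exponent of the Hessian restricts the convergence. The exponent does not affect the least $Q$-order, but it does affect the least $R$-order. Indeed, consecutive indices in (2.6) give $e_{k+n}\le C_1^k(e_1\cdots e_k)^\nu$. Renumber the run so that $\lambda_k=-\log e_k>0$ for all $k$. For $0<\nu'<\nu$ and large $k$ we obtain

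$$\lambda_{k+n}\ge\nu'(1+\lambda_1+\dots+\lambda_k).$$

Induction then gives $\lambda_k\ge c\theta^k$ with $c>0$, where $\theta>1$ solves $\theta^{n-1}(\theta-1)=\nu'$. So the $R$-order is at least the root of $\theta^{n-1}(\theta-1)=\nu$. For that root, $a_k=\exp(-\theta^k)$ is attainable by Corollary 2.2. Orders of this kind were obtained under additional conditions on the search directions by Schuller (1974) and Ritter (1980).

Our results have three limitations. They concern perfect line searches and the final part of a run. For $n\ge3$ the exact criterion involves the step-lengths, and we have not eliminated them except in Corollary 2.2 and Theorem 2.3. Finally, for infinitely differentiable functions, (2.4) with $\nu=1$ is necessary and (2.4) for all $\nu$ is sufficient, but we do not have an exact criterion for that class.

## Appendix

All Hilbert spaces are real. A star on a vector or operator denotes the adjoint. We write $W\ominus u$ for the orthogonal complement of $u$ in $W$, and we put $b_k=q_k/\alpha_k=|T_{k,k+1}|$.

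**LEMMA A.1.** *Let $W$ be an $n$-dimensional subspace of a Hilbert space $\mathcal H$, let $Z:\mathcal H\to\mathbb R^n$ be linear with kernel $W^\perp$, and let $B^{-1}=ZZ^*$. Let $u,u_+\in W$ be orthonormal, let $f$ be a unit vector orthogonal to $W$, and let $\alpha,\rho,\rho_+>0$. Define $g,g_+\in\mathbb R^n$ by*

$$Z^*g=\rho u,\qquad Z^*g_+=\rho_+u_+,$$

*and put $\delta=-\alpha B^{-1}g$ and $y=g_+-g$. Then $\delta^Tg_+=0$ and $\delta^Ty=\alpha\rho^2$. The operator*

$$Z_+=\Big(I-\frac{\delta y^T}{\delta^Ty}\Big)Z+\frac{\delta f^*}{(\delta^Ty)^{1/2}}\tag{A.1}$$

*has kernel $W_+^\perp$, where $W_+=(W\ominus u)\oplus\operatorname{span}\{f\}$. Further, $Z_+Z_+^*$ is the update (1.4) of $B^{-1}$, and $Z_+^*g_+=\rho_+u_+$. Finally, every symmetric matrix $G$ with $G\delta=y$ satisfies*

$$Z^*GZ+ff^*=ll^*+Z_+^*GZ_+,\qquad l=\alpha^{-1/2}\big(u-(\rho_+/\rho)u_+\big).\tag{A.2}$$

*Proof.* The operator $Z^*$ maps $\mathbb R^n$ bijectively onto $W$, so $g$ and $g_+$ are well defined. The values of $\delta^Tg_+$ and $\delta^Ty$ follow from $\delta=-\alpha\rho Zu$.

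Let $P=I-\delta y^T/\delta^Ty$. Since $Zf=0$, we have

$$Z_+Z_+^*=PB^{-1}P^T+\delta\delta^T/\delta^Ty.$$

This is (1.4), and it is positive definite, so $Z_+$ has rank $n$. Since $P\delta=0$, the operator $Z_+$ vanishes on $u$. It also vanishes on all vectors orthogonal to both $W$ and $f$. Hence its kernel is $W_+^\perp$. The equation $\delta^Tg_+=0$ gives $Z_+^*g_+=Z^*g_+$.

If $G\delta=y$, then $P^TG\delta=0$ and $P^TGP=G-yy^T/\delta^Ty$. Because $Z^*y=-(\delta^Ty)^{1/2}l$, expanding $Z_+^*GZ_+$ gives (A.2). ∎

**LEMMA A.2.** *If $T-I$ is compact and $\rho_k\to0$, then $\alpha_k\to1$ and $q_k\to0$.*

*Proof.* Compactness gives $T_{kk}\to1$ and $b_k\to0$. Consider indices beyond which $T_{kk}\ge\frac34$ and $b_k\le\frac14$. Since $\rho_k\to0$, one of them has $q_k\le1$. Whenever this happens,

$$1/\alpha_{k+1}=T_{k+1,k+1}-q_kb_k\ge\tfrac12,\qquad q_{k+1}=\alpha_{k+1}b_{k+1}\le\tfrac12.$$

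Thus $q_k\le1$ for all large $k$, and the same two equations give the limits. ∎

For a run on $F\in\mathcal F_\nu$, let

$$G_0=G_*,\qquad G_k=\int_0^1\nabla^2F(x_k+t\delta_k)\,dt\quad(k\ge1),$$

so that $G_k\delta_k=y_k$. Let $\eta_k\ge0$ be the least number such that

$$\exp(-\eta_k)G_{k-1}\le G_k\le\exp(\eta_k)G_{k-1}.$$

Uniform convexity and (1.1) give

$$\eta_k=O(e_{k-1}^\nu+e_k^\nu+e_{k+1}^\nu).\tag{A.3}$$

We use one known convergence result: on a twice continuously differentiable, uniformly convex function, every run satisfies $e_k=O(\gamma^k)$ for some $\gamma<1$ (Powell, 1971; Byrd & Nocedal, 1989, Section 3). It follows that $V=\sum_{k\ge1}\eta_k$ is finite.

**LEMMA A.3.** *Given a run on $F\in\mathcal F_\nu$, let $\mathcal H=\mathbb R^n\oplus\ell^2$ and $A_0=B_1^{-1/2}G_*B_1^{-1/2}\oplus I$. There exist orthonormal vectors $u_1,u_2,\dots$ in $\mathcal H$ and a self-adjoint operator $A$ such that*

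$$\exp(-V)A_0\le A\le\exp(V)A_0,\qquad Au_i=\sum_jT_{ji}u_j\quad(i\ge1).\tag{A.4}$$

*Moreover, $T-I$ is compact and $\sigma_k=O\big(\sum_{j>k}\eta_j\big)$.*

*Proof.* Let $f_1,f_2,\dots$ be the standard basis of $\ell^2$, and let $N_k$ be the closed span of $\{f_j:j\ge k\}$. Put $W_1=\mathbb R^n$. Let $Z_1$ equal $B_1^{-1/2}$ on $\mathbb R^n$ and zero on $\ell^2$, and let $u_1=Z_1^*g_1/\rho_1$.

Suppose that $Z_k$ has kernel $W_k^\perp$, that $Z_kZ_k^*=B_k^{-1}$, that $Z_k^*g_k=\rho_ku_k$, and that we have the orthogonal decomposition

$$\mathcal H=\operatorname{span}\{u_1,\dots,u_{k-1}\}\oplus W_k\oplus N_k.\tag{A.5}$$

The vector $Z_k^*g_{k+1}\in W_k$ is non-zero, and by (1.3) it is orthogonal to $u_k$. Write it as $\rho_+u_{k+1}$, where $\rho_+>0$ and $\|u_{k+1}\|=1$. Lemma A.1 with $f=f_k$ provides $Z_{k+1}$ and $W_{k+1}$, and shows that $\rho_+=\|Z_{k+1}^*g_{k+1}\|=\rho_{k+1}$. Hence our suppositions hold for all $k$ by induction. The vectors $u_k$ are orthonormal, and $u_k,u_{k+1}\in W_k$.

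Let $l_j=\alpha_j^{-1/2}(u_j-q_ju_{j+1})$. For $k\ge0$ define

$$A_k=\sum_{j\le k}l_jl_j^*+Z_{k+1}^*G_kZ_{k+1}+\sum_{j>k}f_jf_j^*,\tag{A.6}$$

which agrees with the definition of $A_0$. For $k\ge1$, equation (A.2) gives the second expression

$$A_k=\sum_{j<k}l_jl_j^*+Z_k^*G_kZ_k+\sum_{j\ge k}f_jf_j^*.\tag{A.7}$$

This is formula (A.6) for $A_{k-1}$, with $G_k$ in place of $G_{k-1}$. All the terms are positive semi-definite, so

$$\exp(-\eta_k)A_{k-1}\le A_k\le\exp(\eta_k)A_{k-1}.$$

Therefore $\exp(-V)A_0\le A_k\le\exp(V)A_0$ and $\|A_k-A_{k-1}\|=O(\eta_k)$. So $A_k$ converges in norm to an operator $A$ that satisfies the inequalities in (A.4), and

$$\|A-A_k\|=O\Big(\sum_{j>k}\eta_j\Big).$$

If $i\le k$, the last two terms of (A.6) vanish on $u_i$, by (A.5). Hence

$$A_ku_i=\sum_{j\le k}(l_j^*u_i)l_j=\sum_jT_{ji}u_j,$$

and letting $k\to\infty$ completes the proof of (A.4).

By (A.7), $A_k-I$ vanishes on $N_k$, so it has finite rank. Thus $A-I$ and $T-I$ are compact. By (A.5), the closed span of $u_{k+2},u_{k+3},\dots$ lies in

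$$\big((W_k\ominus u_k)\ominus u_{k+1}\big)\oplus N_k,$$

whose first summand has dimension $n-2$. The restriction of $A_k-I$ to that span therefore has rank at most $n-2$, which gives $\sigma_k\le\|A-A_k\|$. ∎

This lemma contains the equivalence mentioned in Section 1. Put $r_k=\rho_ku_k$, $p_1=-r_1$ and $p_k=-r_k+q_{k-1}^2p_{k-1}$. By (2.2), (A.4) and induction, $r_{k+1}=r_k+\alpha_kAp_k$, and $r_{k+1}$ is orthogonal to $p_k$. These are the recurrences of the conjugate gradient method for a quadratic function with Hessian $A$.

*Proof of Theorem 2.1.* Suppose that (a) holds. Since (b) is independent of finitely many initial terms, we may assume that the run starts at $k=1$. The equation

$$\delta_k^TG_k\delta_k=\alpha_k\rho_k^2\tag{A.8}$$

shows that $\alpha_k\rho_k^2\to0$. By Lemma A.3, $1/\alpha_k\le T_{kk}\le\|A\|$, so $\rho_k\to0$. Lemma A.2 now gives $\alpha_k\to1$ and $q_k\to0$.

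Since $G_k\to G_*$, equation (A.8) shows that $(\delta_k^TG_*\delta_k)^{1/2}/\rho_k\to1$. Also $x^*-x_k=\sum_{j\ge k}\delta_j$ and $\sum_{j>k}\rho_j=o(\rho_k)$, so $e_k/\rho_k\to1$. It follows from (A.3) that $\sum_{j>k}\eta_j=O(\rho_k^\nu)$, and Lemma A.3 gives (2.4).

Conversely, suppose that (b) holds. For large $k$, the matrix $T-I$ is bounded and is within distance $\sigma_k$ of the operators of finite rank. Since $\sigma_k\to0$, it is compact. By Lemma A.2, $\alpha_k\to1$ and $q_k\to0$. Therefore

$$\varepsilon_k:=\sum_{j\ge k}\sigma_j=O(\rho_k^\nu).\tag{A.9}$$

Now let $u_1,u_2,\dots$ be the standard basis of $\ell^2$, and let $\mathcal H_k$ be the closed span of $\{u_j:j\ge k\}$. Put

$$l_j=\alpha_j^{-1/2}(u_j-q_ju_{j+1}),\qquad T^{(k)}=\sum_{j\ge k}l_jl_j^*,$$

so that $T^{(1)}=T$. Choose $k_0$ such that $\varepsilon_{k_0}\le\frac1{16}$ and

$$\tfrac34I\le T^{(k)}\le\tfrac54I\quad\text{on }\mathcal H_k\qquad(k\ge k_0).\tag{A.10}$$

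This is possible because $T^{(k)}$ is tridiagonal, $\alpha_j\to1$ and $q_j\to0$. The construction has four steps.

*Step 1: the subspaces.* Fix $M>k_0$, and let $W_M$ be any $n$-dimensional subspace of $\mathcal H_M$ that contains $u_M$. We define $W_k$ for $k=M-1,\dots,k_0$, in this order.

Suppose that $u_{k+1}\in W_{k+1}\subset\mathcal H_{k+1}$ and $\dim W_{k+1}=n$. Then $W_{k+1}\ominus u_{k+1}$ is a subspace of $\mathcal H_{k+2}$ of dimension $n-1$. Every operator of rank at most $n-2$ vanishes at some unit vector of this subspace. Hence, by (2.3), a unit vector $f_k$ of the subspace that minimizes $\|(T-I)f_k\|$ satisfies

$$\|(T-I)f_k\|\le\sigma_k.\tag{A.11}$$

We set $W_k=\operatorname{span}\{u_k\}\oplus(W_{k+1}\ominus f_k)$. Then

$$u_k,u_{k+1}\in W_k\subset\mathcal H_k,\qquad f_k\perp W_k,\qquad W_{k+1}=(W_k\ominus u_k)\oplus\operatorname{span}\{f_k\}.$$

*Step 2: finitely many iterations in $\mathbb R^n$.* Let $Z_{k_0}$ map $W_{k_0}$ isometrically onto $\mathbb R^n$ and vanish on $W_{k_0}^\perp$. Apply Lemma A.1 for $k=k_0,\dots,M-1$, with the data $u_k,u_{k+1},f_k,\alpha_k,\rho_k,\rho_{k+1}$. The relation $Z_+^*g_+=\rho_+u_+$ makes consecutive applications consistent. We obtain $Z_k$, $B_k$, $g_k$, $\delta_k$ and $y_k$ that satisfy $\delta_k=-\alpha_kB_k^{-1}g_k$, (1.3), (1.4) and (2.1).

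Let $\Pi_k$ be the orthogonal projector onto $W_k$. In this part of the proof, $G_k$ denotes the symmetric $n\times n$ matrix defined by

$$Z_k^*G_kZ_k=\Pi_kT^{(k)}\Pi_k.\tag{A.12}$$

For $k<M$ we have $T^{(k)}u_k=(u_k-q_ku_{k+1})/\alpha_k\in W_k$. Since $\delta_k=-\alpha_k\rho_kZ_ku_k$, it follows that

$$Z_k^*G_k\delta_k=\rho_{k+1}u_{k+1}-\rho_ku_k=Z_k^*y_k.$$

Thus $G_k\delta_k=y_k$. As $l_k\in W_k$, equations (A.2) and (A.12) give

$$Z_{k+1}^*G_kZ_{k+1}=\Pi_kT^{(k+1)}\Pi_k+f_kf_k^*.$$

Any $z\in\mathbb R^n$ has the form $Z_{k+1}w$, where $w=v+tf_k$ and $v\in W_k\ominus u_k$. Then

$$z^TG_kz=v^*T^{(k+1)}v+t^2\ge\tfrac12\|w\|^2,\qquad z^TG_{k+1}z=w^*T^{(k+1)}w.$$

Because $f_k\in\mathcal H_{k+2}$, we have $T^{(k+1)}f_k=Tf_k$. Hence (A.11) gives

$$|z^T(G_{k+1}-G_k)z|=|2t\,v^*(T-I)f_k+t^2f_k^*(T-I)f_k|\le2\sigma_k\|w\|^2\le4\sigma_k\,z^TG_kz.$$

Now $\frac34I\le G_{k_0}\le\frac54I$ and $4\varepsilon_{k_0}\le\frac14$. Multiplying the factors $1\pm4\sigma_k$, we obtain the first two of the bounds

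$$\tfrac12I\le G_k\le2I,\qquad\|G_{k+1}-G_k\|\le8\sigma_k,\qquad\tfrac14I\le B_k\le4I.\tag{A.13}$$

The third follows from the first, (A.10), (A.12) and $B_k^{-1}=Z_kZ_k^*$.

*Step 3: an infinite sequence.* The bounds (A.13) are independent of $M$, and (2.1) gives $\|g_k\|\le2\rho_k$. By a diagonal argument, there is a sequence $M\to\infty$ along which $(g_k,B_k,G_k)$ converges for each $k\ge k_0$. We use the same names for the limits.

The denominators $\delta_k^Ty_k=\alpha_k\rho_k^2$ are independent of $M$. So the limits satisfy $\delta_k=-\alpha_kB_k^{-1}g_k$, $G_k\delta_k=y_k$, (1.3), (1.4), (2.1), (A.8) and (A.13) for all $k\ge k_0$.

The matrices $G_k$ converge to a matrix $G\ge\frac12I$, and $\|G_k-G\|\le8\varepsilon_k$. Define

$$x_k=-\sum_{j\ge k}\delta_j.$$

As before, (A.8) implies that $(x_k^TGx_k)^{1/2}/\rho_k\to1$. Since $g_k=-\sum_{j\ge k}y_j$, equation (A.9) gives

$$h_k:=g_k-Gx_k=-\sum_{j\ge k}(G_j-G)\delta_j=O(\|x_k\|^{1+\nu}).\tag{A.14}$$

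*Step 4: the objective function.* We interpolate by corrections with disjoint supports, as do Liu, Li & Wen (2026) and Xu & Hu (2026). Let $\chi$ be infinitely differentiable, equal to 1 near the origin, and supported in the open unit ball. Put

$$F(x)=\tfrac12x^TGx+\Phi(x),\qquad\Phi(x)=\sum_{k\ge k_1}\chi\Big(\frac{2(x-x_k)}{\|x_k\|}\Big)h_k^T(x-x_k).$$

Since $\|x_{k+1}\|/\|x_k\|\to0$, the supports are disjoint if $k_1$ is large, and they accumulate only at the origin. On the $k$th support, $\frac12\|x_k\|\le\|x\|\le\frac32\|x_k\|$. Hence $\Phi$ is infinitely differentiable away from the origin, and (A.14) gives

$$\|D^p\Phi(x)\|\le C_p\|x\|^{2+\nu-p}\qquad(x\ne0,\ p=0,1,2,\dots),\tag{A.15}$$

with constants that do not increase with $k_1$.

By induction on $p$, the function $\Phi$ has $p$ continuous derivatives, all zero at the origin, whenever $p<2+\nu$. For large $k_1$ we have $\|\nabla^2\Phi\|\le\frac14$ everywhere. Thus $F\in\mathcal F_\nu$, with $x^*=0$ and $G_*=G$.

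Further, $\nabla F(x_k)=g_k$ for $k\ge k_1$. By (1.3) and strict convexity, each $x_{k+1}$ is the result of the perfect line search from $x_k$. Therefore the run from $(x_{k_1},B_{k_1})$ has the required history.

Suppose that $\nu\le1$ and $\|x'\|\le\|x\|$. If $\|x-x'\|\ge\frac12\|x\|$, we use (A.15) with $p=2$ at both points. Otherwise we use it with $p=3$ on the segment between them. In both cases

$$\|\nabla^2F(x)-\nabla^2F(x')\|\le C\|x-x'\|^\nu.$$

Finally, if (b) holds for every $\nu$, then (A.9), (A.14) and (A.15) hold for every $\nu$ with the same function $F$, which is therefore infinitely differentiable. ∎

*Proof of Corollary 2.2.* (i) Take $\rho_k=a_k$. By (2.5), $\limsup_jq_j\le Ca_k^\nu$ for each $k$, so $q_j\to0$. After removing initial terms, we may assume that $q_j\le\frac12$ for all $j$. Define

$$t_1=1,\qquad t_{j+1}=1+q_jt_j,\qquad\alpha_j=(1-q_j)/t_j.$$

Then $1\le t_j\le2$ and $b_j\le4q_j$. The first row of $T$ has sum $t_1=1$, and row $j>1$ has sum $t_j-q_{j-1}t_{j-1}=1$. Hence, in the standard basis $\{u_j\}$,

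$$T-I=\sum_jb_j(u_j-u_{j+1})(u_j-u_{j+1})^*.$$

Terms with $j\le k$ contribute nothing to the columns in (2.3). The terms with $j>k$ for which (2.5) fails have total rank at most $n-2$. The sum of the remaining terms has norm at most $4\cdot4Ca_k^\nu$. Thus (2.4) holds, and Theorem 2.1 applies. The numbers $\alpha_j$ do not depend on $\nu$, which gives the last assertion of (i).

(ii) Consider a run, and suppose that $b_j>\sigma_k$ for more than $3(n-2)$ indices $j>k$. Then $n-1$ of these indices are congruent modulo 3. The corresponding rows $j$ and columns $j+1$ of $T-I$ form a diagonal matrix whose least singular value exceeds $\sigma_k$. This is impossible, because it is a submatrix of the matrix in (2.3).

Since $b_j/(a_{j+1}/a_j)\to1$ and $\sigma_k=O(a_k^\nu)$, statement (ii) follows, any initial terms being covered by increasing $C$. When $n=2$, parts (i) and (ii) both require no exceptions. For a sequence tending to zero, this is equivalent to $a_{k+2}=O(a_{k+1}a_k^\nu)$. ∎

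For Theorem 2.3 we need a lemma about linear inequalities. For $L=(L_0,\dots,L_m)\in\mathbb R^{m+1}$, put $L_{-1}=0$ and

$$\Delta_j(L)=L_{j+1}-L_j\qquad(-1\le j<m).$$

For $S=\{j_1<\dots<j_r\}\subset\{0,\dots,m-1\}$, define the linear form

$$\phi_S=\sum_{j\in S}\Delta_j-\nu\sum_{i=1}^{r-n+2}L_{j_i-1}=\sum_{j\in S}\Delta_j-\nu\sum_{t=0}^{m-1}w_t(S)\Delta_{t-1},\tag{A.16}$$

where

$$w_t(S)=\max\big\{0,\ \#\{j\in S:j>t\}-n+2\big\}.$$

The two expressions in (A.16) agree because $L_{j-1}=\sum_{t=0}^{j-1}\Delta_{t-1}$. We note that

$$\phi_S=\Delta_0+\phi_{S\setminus\{0\}}\qquad\text{if }0\in S.\tag{A.17}$$

Let $\mathcal C_m$ be the cone on which $L_0$ and all the forms $\phi_S$ are non-negative. The sets with one element show, by induction on $j$, that every $\Delta_j$ is non-negative on $\mathcal C_m$. Hence the cone is pointed and is generated by its extreme rays.

**LEMMA A.4.** *Let $L$ span an extreme ray of $\mathcal C_m$. For each $t\ge0$, at most $n-2$ indices $j$ with $t<j<m$ satisfy $\Delta_j(L)<\nu L_t$.*

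*Proof.* We use induction on $m$, the case $m=0$ being trivial. By (A.16) and (A.17), deleting the first coordinate identifies the face $L_0=0$ of $\mathcal C_m$ with $\mathcal C_{m-1}$. On this face the assertion is trivial for $t=0$, and for $t\ge1$ it follows from the induction hypothesis. So we assume that $L_0>0$, and adapt the chain argument that is standard for submodular functions (Edmonds, 1970).

Call $S$ *tight* if $\phi_S(L)=0$. Each $w_t(S)$ is a convex function of the number of elements of $S$ that exceed $t$. Therefore

$$w_t(S\cup S')+w_t(S\cap S')\ge w_t(S)+w_t(S').$$

This gives an identity of linear forms,

$$\phi_S+\phi_{S'}=\phi_{S\cup S'}+\phi_{S\cap S'}+\sum_{t=0}^{m-1}\kappa_t\Delta_{t-1},\qquad\kappa_t\ge0.\tag{A.18}$$

Let $J=\{j:\Delta_j(L)=0\}$, which does not contain $-1$. If $S$ and $S'$ are tight, evaluating (A.18) at $L$ shows that $S\cup S'$ and $S\cap S'$ are tight, and that $\kappa_t=0$ unless $t-1\in J$.

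The inequalities $\phi_J(L)\ge0$ and $L_0>0$ force $w_0(J)=0$. So every subset $J'$ of $J$ satisfies $\phi_{J'}=\sum_{j\in J'}\Delta_j$ identically, and is tight. Choose a maximal chain of distinct tight sets

$$\emptyset=S_0\subset S_1\subset\dots\subset S_p$$

that begins by adding the elements of $J$ one at a time. The span $\Lambda$ of $\phi_{S_1},\dots,\phi_{S_p}$ then contains $\Delta_j$ for every $j\in J$.

Let $S$ be any tight set. By maximality, $S\subset S_p$, and the tight set $(S\cap S_i)\cup S_{i-1}$ equals either $S_{i-1}$ or $S_i$. Applying (A.18) to $S\cap S_i$ and $S_{i-1}$, we find that

$$\phi_{S\cap S_i}-\phi_{S\cap S_{i-1}}\in\Lambda.$$

Summing over $i$ gives $\phi_S\in\Lambda$. The constraints that are active on an extreme ray span a space of dimension $m$, and the constraint $L_0\ge0$ is not active. Hence $p=m$.

Thus $S_i=S_{i-1}\cup\{\pi_i\}$, where $\pi_1,\dots,\pi_m$ is an ordering of $0,\dots,m-1$. Subtracting the equations $\phi_{S_i}(L)=0$ and $\phi_{S_{i-1}}(L)=0$ gives

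$$\Delta_{\pi_i}(L)=\nu\sum_{s=0}^{m-1}\big[w_s(S_i)-w_s(S_{i-1})\big]\Delta_{s-1}(L),$$

in which all terms are non-negative. If $\pi_i>t$ and at least $n-2$ elements of $S_{i-1}$ exceed $t$, then the bracket equals 1 for every $s\le t$. In that case $\Delta_{\pi_i}(L)\ge\nu L_t$. So this inequality can fail only for the first $n-2$ indices of the ordering that exceed $t$. ∎

*Proof of Theorem 2.3.* (i) Let $X$ be the submatrix of $T-I$ with rows $j_1,\dots,j_r$ and columns $j_1+1,\dots,j_r+1$. Because $T$ is tridiagonal, $X$ is lower triangular, with diagonal elements $-b_{j_i}$.

Deleting the first $i-1$ columns of $X$ leaves a submatrix of the matrix that defines $\sigma_{j_i-1}$. Hence

$$s_{n-2+i}(X)\le\sigma_{j_i-1}\qquad(1\le i\le r-n+2).$$

The other singular values are at most $\|T-I\|$. Therefore

$$\prod_{i=1}^rb_{j_i}=|\det X|\le\|T-I\|^{\min\{r,n-2\}}\prod_{i=1}^{r-n+2}\sigma_{j_i-1}.$$

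Since $e_{j+1}/e_j=O(b_j)$ and $\sigma_j=O(e_j^\nu)$, this proves (2.6).

(ii) The listed estimates hold on every run, and so do products of their non-negative powers. With $L_i=-\log e_{k+i}$, and in view of (A.17), these products correspond exactly to the non-negative combinations of the forms $L_0$ and $\phi_S$.

Suppose that $c^TL=\sum_ic_iL_i$ is not such a combination. By Farkas's lemma it is negative somewhere on $\mathcal C_m$, and hence at a vector $L$ that spans an extreme ray. Put

$$L_i'=L_i+\zeta(\nu+2)^i\qquad(0\le i\le m),$$

where $\zeta>0$ is so small that $c^TL'<0$. Then $L_0'>0$, and every $\Delta_j(L')$ is positive. Whenever $j>t$ and $\Delta_j(L)\ge\nu L_t$, we have the strict inequality $\Delta_j(L')>\nu L_t'$. By Lemma A.4, there is therefore a number $\nu'>\nu$ such that, for each $t$,

$$\Delta_j(L')\ge\nu'L_t'\quad\text{for all but at most }n-2\text{ indices }j\text{ with }t<j<m.\tag{A.19}$$

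We construct a sequence in blocks, starting from $a_1=\frac12$. When $a_1,\dots,a_{k-1}$ have been chosen, we append

$$a_{k+i}=\exp(-\tau L_i')\qquad(0\le i\le m),$$

where $\tau\ge k$ is so large that $a_{j+1}/a_j\le a_{k-1}^{\nu'}$ for $k-1\le j<k+m$. The sequence decreases to zero.

Consider the index $k+t$ of such a block. By (A.19), at most $n-2$ indices $j$ with $k+t<j<k+m$ have $a_{j+1}/a_j>a_{k+t}^{\nu'}$. Every $j\ge k+m$ has

$$a_{j+1}/a_j\le a_{k+m}^{\nu'}\le a_{k+t}^{\nu'}.$$

Also, every ratio is at most $a_1^{\nu'}$. So the sequence has at most $n-2$ exceptions for the exponent $\nu'$.

By Corollary 2.2, there is a run with $e_k/a_k\to1$ on a function of $\mathcal F_{\nu'}\subset\mathcal F_\nu$. When $\nu=1$ this function has three continuous derivatives, because $3<2+\nu'$. At the first indices $k$ of the blocks,

$$a_k^{c_0}\cdots a_{k+m}^{c_m}=\exp(-\tau c^TL')\to\infty.$$

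Therefore (2.7) fails on this run. ∎
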